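\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Trade-offs Between Rank and Precision in\\ Sparse Positive Semidefinite Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We determine, up to constant factors, how the rank of an approximate positive semidefinite completion depends on the precision $\eps$.
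The question arises from Angell's treatment~\cite{angell} of the Alignment Research Center matrix completion problems~\cite{arc}.
There, $m$ entries of an $n\times n$ positive semidefinite matrix $M$ are given, including the diagonal, and they are written as a linear system $\cA X=b$.
A spectral bundle method solves this system to precision $\eps$ and stores its answer in a sketch of dimension $O(\sqrt m)$.
That dimension is the Barvinok--Pataki bound~\cite{barvinok,pataki} for an \emph{exact} completion, so it gains nothing from the permitted error.
We suppose that each row has at most $\Delta$ given off-diagonal entries, and ask how small the rank can be.

\paragraph{Question A (small residual):} What is the least rank that always suffices for some $X\succeq0$ to satisfy $\|\cA X-b\|\le\eps\|b\|$?

\paragraph{Question B (small entrywise error):} If $M$ has unit diagonal, what is the least rank that always suffices for some $X\succeq0$ to be within $\eps$ of every given entry?

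\medskip
Both answers are governed by the quantity
\begin{equation}\label{eq:d}
 d:=\min\bigl\{\Delta/\eps,\ \sqrt{n\Delta}\bigr\}.
\end{equation}
The answer to Question A is $\Theta(d)$.
The answer to Question B is $\Theta(\eps^{-2}\log(1+\eps^2d))$ whenever $\eps\le1/\Delta$ or $\eps\le1/\log n$, which includes every inverse polynomial precision.
In particular, for fixed $\Delta\ge3$ and unrestricted $n$, the optimal rank is $\Theta(1/\eps)$.
The bound $O(\Delta/\eps)$ holds in a strong form: the diagonal can be kept exact and every other given entry kept to \emph{relative} error $\eps$.
At this rank, every second-order critical point of the Burer--Monteiro least-squares problem has residual at most $\eps\|b\|$.
We also give a one-step correction of a Gaussian sketch of dimension $r$ that reduces its error on the given entries from order $r^{-1/2}$ to $O((\Delta+\log n)/r)$.

Apart from the Barvinok--Pataki bound, the best earlier upper bounds that we know come from linear dimension reduction.
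For Question B, the Johnson--Lindenstrauss lemma~\cite{jl} gives rank $O(\eps^{-2}\log n)$, and its recent sharp form due to Jain~\cite{jain} gives $O(\eps^{-2}\log(2+\eps^2\sqrt m))$.
These are optimal when all entries are given~\cite{ln,ak}, and our formula recovers that case at $\Delta=n-1$.
The analogous problem for distances gains nothing from sparsity.
Strengthening work of Schechtman and Shraibman~\cite{ss}, Jain and Tu~\cite{jt} showed that preserving the edge lengths of a graph of maximum degree $3$ to relative error $\eps$ can require dimension $\Omega(\eps^{-2}\log n)$.
For inner products on the same graphs, both $\log n$ and one factor of $1/\eps$ disappear.

\section{Low-rank completion formulation}

An \emph{instance} is a graph $G$ on $[n]$ of maximum degree at most $\Delta$, together with a correlation matrix $M$, that is, a positive semidefinite matrix with unit diagonal.
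Let $\cI$ be the set of ordered pairs $(i,j)$ such that $i=j$ or $ij$ is an edge, and let $\|Z\|_G^2:=\sum_{(i,j)\in\cI}Z_{ij}^2$.
We call $X\succeq0$
\begin{align*}
 &\text{a \emph{residual $\eps$-completion} if} && \|X-M\|_G\le\eps\|M\|_G,\\
 &\text{an \emph{entrywise $\eps$-completion} if} && |X_{ij}-M_{ij}|\le\eps\ \text{ for all }(i,j)\in\cI.
\end{align*}
Let $R_2(n,\Delta,\eps)$ and $R_\infty(n,\Delta,\eps)$ be the least $r$ such that every instance has a completion of the respective kind with rank at most $r$.
In~\cite{angell}, the vector $\cA X$ lists $2X_{ij}$ over the given positions and $b=\cA M$.
Thus $\|\cA X-b\|/\|b\|$ is within a factor $\sqrt2$ of $\|X-M\|_G/\|M\|_G$.

We write $\circ$ for the entrywise product, $J$ for the all-ones matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean and operator norms.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.
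With $d$ as in~\eqref{eq:d} and a small absolute constant $\eps_0>0$, our main results are the following.

\begin{theorem}\label{thm:A}
If $3\le\Delta<n$ and $0<\eps\le\eps_0$, then $R_2(n,\Delta,\eps)=\Theta(d)$.
\end{theorem}

\begin{theorem}\label{thm:B}
If $3\le\Delta<n$, $0<\eps\le\eps_0$ and $\eps\le\max\{1/\Delta,1/\log n\}$, then
\[
 R_\infty(n,\Delta,\eps)=\Theta\bigl(\eps^{-2}\log(1+\eps^2d)\bigr).
\]
\end{theorem}

\noindent We do not determine $R_\infty$ when $\eps$ exceeds both $1/\Delta$ and $1/\log n$.

The upper bounds involving $\sqrt{n\Delta}$ follow from two known results.

\begin{fact}[\cite{barvinok,pataki}]\label{fact:bp}
If $m$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le m$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{jain}}]\label{fact:jain}
For any unit vectors $x_1,\dots,x_\ell\in\RR^{2r}$, there is $S\succeq0$ of rank at most $r$ such that $|x_i^TSx_i-1|\le C\sqrt{\log(2+\ell/r^2)/r}$ for all $i$.
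\end{fact}

Since $m\le n\Delta$, Fact~\ref{fact:bp} gives an exact completion of rank at most $\sqrt{2n\Delta}$.
Next, write $M_{ij}=\ip{u_i}{u_j}$ and consider the $\ell\le2n\Delta$ nonzero vectors $u_i\pm u_j$ with $(i,j)\in\cI$ and $i\le j$.
Use Fact~\ref{fact:jain} to halve the dimension repeatedly, as in~\cite{jain}, ending at $r_0=\lceil C\eps^{-2}\log(2+\eps^4\ell)\rceil\ge\eps^{-2}$.
The step that ends in dimension $2^tr_0$ changes the squared lengths of these vectors by a relative amount of at most $2^{-t/2}\eps/10$.
The total relative change is at most $\eps$, so polarization gives an entrywise $\eps$-completion.
Together, the two bounds give
\begin{equation}\label{eq:known}
 R_2=O(\sqrt{n\Delta})\qquad\text{and}\qquad R_\infty=O\bigl(\eps^{-2}\log(1+\eps^2\sqrt{n\Delta})\bigr).
\end{equation}

\section{Burer--Monteiro factorization}\label{sec:bm}

The Burer--Monteiro method~\cite{bm} replaces $X$ by $WW^T$ with $W\in\RR^{n\times r}$.
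A \emph{second-order critical point} is a point where the gradient vanishes and the Hessian is positive semidefinite.
General guarantees for such points require $r=\Omega(\sqrt m)$~\cite{bvb,cm}.
For a linear objective with diagonal or block-diagonal constraints, Montanari~\cite{montanari} and Mei, Misiakiewicz, Montanari and Oliveira~\cite{mmmo} obtained an $O(1/r)$ optimality gap by testing the Hessian on a projected Gaussian image of a feasible point.
We use their test direction with a different projection: each row is made orthogonal to the rows of all its neighbors.
No given entry then moves to first order, so the curvature of the loss drops out and the argument applies to any smooth convex loss.

Throughout this section, let $D:=\Delta+1$, let $r>2D$, and let $\eta:=D/(r-D)<1$.

\begin{lemma}\label{lem:bm}
Let $\phi$ be a convex $C^2$ function of a symmetric $n\times n$ matrix that depends only on the entries in $\cI$.
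Let $W\in\RR^{n\times r}$ be a second-order critical point of $g(W):=\phi(WW^T)$.
Then there is a correlation matrix $\Phi$ with nonnegative entries such that $K:=(1-\eta)J+\eta\Phi$ satisfies
\[
 g(W)\le\phi(N\circ K)\qquad\text{for every }N\succeq0.
\]
\end{lemma}

\begin{proof}
Let $w_i$ be the rows of $W$, and let $Y:=\nabla\phi(WW^T)$.
Differentiating $g((1+t)W)$ at $t=0$ gives $\ip{Y}{WW^T}=0$.

For each $i$, choose a subspace of $\RR^r$ of dimension exactly $D$ that contains every $w_j$ with $(i,j)\in\cI$.
Let $P_i$ be the orthogonal projection onto it, and let $Q_i:=I-P_i$.
The matrix $\Phi_{ij}:=\tr(P_iP_j)/D$ is a correlation matrix with nonnegative entries, and
\[
 \frac{\tr(Q_iQ_j)}{r-D}=\frac{r-2D+\tr(P_iP_j)}{r-D}=K_{ij}.
\]

Write $N_{ij}=\ip{u_i}{u_j}$ with $u_i\in\RR^n$.
Let $\Gamma\in\RR^{r\times n}$ have independent centered Gaussian entries of variance $1/(r-D)$, and let $\Xi$ have rows $\xi_i:=Q_i\Gamma u_i$.
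Then $\EE\,\Xi\Xi^T=N\circ K$.
Since $\ip{\xi_i}{w_j}=0$ for all $(i,j)\in\cI$,
\[
 g(W+t\Xi)=\phi(WW^T+t^2\Xi\Xi^T)=g(W)+t^2\ip{Y}{\Xi\Xi^T}+O(t^4).
\]
The Hessian condition gives $\ip{Y}{\Xi\Xi^T}\ge0$ for every $\Gamma$, and hence $\ip{Y}{N\circ K}\ge0$.
By convexity,
\[
 \phi(N\circ K)\ge g(W)+\ip{Y}{N\circ K-WW^T}\ge g(W).\qedhere
\]
\end{proof}

\section{Completions with small residual}

In this section we answer Question A.
The upper bound follows from Lemma~\ref{lem:bm} by choosing $\phi$ and $N$.

\begin{theorem}\label{thm:upper}
Let $(G,M)$ be an instance, let $r>2(\Delta+1)$, and let $\eta=(\Delta+1)/(r-\Delta-1)$.
\begin{enumerate}
\item[(a)] There is $X\succeq0$ of rank at most $r$ such that $X_{ii}=M_{ii}$ for every $i$, and $X_{ij}$ lies between $(1-\eta)M_{ij}$ and $M_{ij}$ for every edge $ij$.
\item[(b)] Every second-order critical point $W\in\RR^{n\times r}$ of $\|\cA(WW^T)-b\|^2$ satisfies $\|\cA(WW^T)-b\|\le\eta\|b\|$.
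\item[(c)] Suppose that $M\succ0$, and let $\kappa:=\min\{\lambda_{\max}(M),\Delta\}/\lambda_{\min}(M)$.
If also $r>(\Delta+1)(\kappa+2)$, then every such critical point satisfies $\cA(WW^T)=b$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $K$ of Lemma~\ref{lem:bm} has unit diagonal and entries in $[1-\eta,1]$.

(a) Let $I_{ij}$ be the closed interval allowed for $X_{ij}$, which is a single point when $i=j$.
The function $\phi(Z):=\sum_{(i,j)\in\cI}\dist(Z_{ij},I_{ij})^3$ is convex and $C^2$.
The diagonal terms make $g$ coercive, so $g$ has a global minimizer $W$.
Lemma~\ref{lem:bm} gives $g(W)\le\phi(M\circ K)=0$.

(b) Take $\phi(Z):=\|\cA Z-b\|^2$.
Then $g(W)\le\phi(M\circ K)\le\eta^2\|b\|^2$.

(c) It suffices to find $N\succeq0$ such that $N\circ K$ agrees with $M$ on $\cI$.
Let $\beta:=\eta/(1-\eta)=D/(r-2D)<1/\kappa$.
If $\Delta\le\lambda_{\max}(M)$, obtain $N$ from $M$ by dividing each edge entry by $K_{ij}$.
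Each such entry changes by at most $\beta$, so $\|N-M\|\le\Delta\beta<\lambda_{\min}(M)$ and $N\succeq0$.
Otherwise $\kappa$ is the condition number of $M$, so $\beta<1$.
In this case let $N$ be the entrywise quotient of $M$ by $K$, namely
\[
 N=\frac1{1-\eta}\,(M-\beta M\circ\Phi)\circ\sum_{\ell\ge0}\beta^{2\ell}\Phi^{\circ2\ell},\qquad \Phi^{\circ0}:=J.
\]
The Schur product theorem gives $M\circ\Phi\preceq\lambda_{\max}(M)I$.
Both factors are therefore positive semidefinite, and so is $N$.
\end{proof}

Parts (a) and (b) do not use the normalization of the diagonal.
Taking $r=D+\lceil D/\eps\rceil$ in (a) gives
\begin{equation}\label{eq:linear}
 R_2=O(\Delta/\eps)\qquad\text{and}\qquad R_\infty=O(\Delta/\eps).
\end{equation}
With~\eqref{eq:known}, this proves the upper bound in Theorem~\ref{thm:A}.

\subsection{Hard patterns}

A clique of degree $\Delta$ forces rank at most $\Delta+1$.
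To force more, we make many copies of each of a larger set of vectors and tie the copies together with an expander, as in the degree reduction of Papadimitriou and Yannakakis~\cite{py}.
Equality of the copies is only enforced up to distance about $\sqrt\eps$.
We limit the effect of this freedom by comparing each copy with an orthonormal set of vectors.

\begin{fact}\label{fact:exp}
There is an absolute constant $C_0\ge1$ with the following property.
For every $s\ge2$ there is a graph $H_s$ on $[5s]$ with $6s$ edges and maximum degree $3$, in which the vertices $1,\dots,s$ have degree $2$, such that
\[
 \sum_{b}\|x_b-\bar x\|^2\le C_0\sum_{bb'\in E(H_s)}\|x_b-x_{b'}\|^2
\]
for all Euclidean vectors $x_1,\dots,x_{5s}$ with mean $\bar x$.
\end{fact}

\noindent Such a graph is obtained from a cubic expander on $2s$ vertices~\cite{hlw} by subdividing every edge once, which changes the constant in the inequality by a bounded factor.

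For $k\ge1$ and $s\ge2$, the graph $G_{k,s}$ has the $5s^2k$ vertices $(a,b,t)\in[s]\times[5s]\times[k]$.
The \emph{label} of $(a,b,t)$ is $(a,t)$, and the $s^2k$ vertices with $b\le s$ are called \emph{ports}.
There are three kinds of edges:
\begin{enumerate}
\item \textbf{\textit{Copy edges}} join $(a,b,t)$ to $(a,b',t)$ when $bb'\in E(H_s)$.
\item \textbf{\textit{Block edges}} join the ports $(a,b,t)$ and $(a,b,t')$ when $t\ne t'$.
\item \textbf{\textit{Cross edges}} join the ports $(a,b,t)$ and $(b,a,t')$ when $a\ne b$, for all $t,t'$.
\end{enumerate}
The maximum degree is $2k+1$, and there are $6s^2k$ copy edges.
Each pair of labels with different first coordinates is represented by exactly one cross edge.

Let $N$ be a correlation matrix indexed by the $sk$ labels, whose $s$ diagonal blocks are $k\times k$ identity matrices.
It defines an instance on $G_{k,s}$ by $M_{xy}:=N_{\mathrm{label}(x),\mathrm{label}(y)}$.
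This matrix equals $1$ on copy edges and $0$ on block edges.

\subsection{Lower bound}

\begin{lemma}\label{lem:trace}
There is $c_0>0$ with the following property.
Let $M$ be the instance on $G=G_{k,s}$ defined by $N=I$, and let $0<\delta\le c_0$.
If $X\succeq0$ satisfies
\[
 \sum_{\text{copy edges }xy}(X_{xx}+X_{yy}-2X_{xy})\le\delta s^2k
 \qquad\text{and}\qquad
 \|X-M\|_G^2\le\delta s^2k,
\]
then $X$ has rank at least $c_0\min\{sk,\,k/\delta\}$.
\end{lemma}

\begin{proof}
Let $r$ be the rank, and write $X_{xy}=\ip{w_x}{w_y}$ with $w_x\in\RR^r$.
Let $W_{ab}\in\RR^{r\times k}$ have columns $w_{(a,b,t)}$.
Form $V_{ab}$ by replacing each singular value $\sigma$ of $W_{ab}$ with $\min\{\sigma,1\}$.
This operation is the Frobenius projection onto the operator norm unit ball, so it does not increase Frobenius distances.
It also multiplies $W_{ab}$ on the right by a contraction and moves singular values toward $1$.
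Hence, for $a,b\in[s]$,
\begin{equation}\label{eq:clip}
 \|V_{ab}^TV_{ba}\|_F\le\|W_{ab}^TW_{ba}\|_F,
 \qquad
 \|V_{ab}^TV_{ab}-I\|_F\le\|W_{ab}^TW_{ab}-I\|_F.
\end{equation}

Let $F_a$ be the mean of $V_{ab}$ over $b\in[5s]$, and let $Z_{ab}:=V_{ab}-F_a$.
Then $\|F_a\|\le1$.
Fact~\ref{fact:exp} and the first hypothesis give $\sum_{a,b}\|Z_{ab}\|_F^2\le C_0\delta s^2k$.
For distinct $a,b\in[s]$ we have $F_a^TF_b=V_{ab}^TV_{ba}-Z_{ab}^TF_b-V_{ab}^TZ_{ba}$, so
\[
 \|F_a^TF_b\|_F\le\|W_{ab}^TW_{ba}\|_F+\|Z_{ab}\|_F+\|Z_{ba}\|_F.
\]
The entries of $W_{ab}^TW_{ba}$ are entries of $X-M$ on cross edges.
Since also $\|F_a^TF_a\|_F^2\le k$, the $r\times r$ matrix $S:=\sum_aF_aF_a^T$ satisfies
\[
 \tr(S^2)=\sum_{a,b\in[s]}\|F_a^TF_b\|_F^2\le sk+3(1+2C_0)\delta s^2k.
\]
On the other hand, by~\eqref{eq:clip}, the second hypothesis and Cauchy--Schwarz,
\[
 (1-\sqrt\delta)\,s^2k\le\sum_{a,b\in[s]}\|V_{ab}\|_F^2\le2s\tr(S)+2C_0\delta s^2k.
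\]
Thus $\tr(S)\ge sk/4$ if $c_0$ is small.
We finish with the standard inequality $r\ge\tr(S)^2/\tr(S^2)$, as in~\cite{alon}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:A}]
Since $d\le n$ and $R_2\ge1$, we may assume $n\ge20$.
Take $k:=\lceil\Delta/100\rceil$ and $s:=\lfloor\sqrt{n/(5k)}\rfloor$.
Then $2k+1\le\Delta$, $s\ge2$ and $sk\ge c\sqrt{n\Delta}$.
Let $n_0:=5s^2k\le n$.
Take the direct sum of $\lfloor n/n_0\rfloor$ copies of the instance in Lemma~\ref{lem:trace}, and add isolated vertices to reach $n$ vertices.

Each row of $M$ has at most four nonzero entries in $\cI$, so $\|M\|_G^2\le4n$.
For any residual $\eps$-completion $X$, one of the summands therefore has squared residual at most $8\eps^2n_0=40\eps^2s^2k$.
In that summand, the sum over copy edges in Lemma~\ref{lem:trace} is at most three times the sum of $|X_{xy}-M_{xy}|$ over the diagonal and copy positions.
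There are at most $4n_0$ such positions, so this is at most $3\sqrt{4n_0}\sqrt{8\eps^2n_0}\le85\eps s^2k$.
Lemma~\ref{lem:trace} with $\delta=85\eps$ shows that $X$ has rank at least $cd$.
\end{proof}

The bound applies to every algorithm.
A method that starts from bounded rank and adds bounded rank per iteration, such as the rank-one updates in~\cite{angell}, needs $\Omega(d)$ iterations in the worst case to reach relative residual $\eps$.
A Nystr\"om sketch needs dimension $\Omega(d)$ for its reconstruction to have that residual.
When $\eps\le\sqrt{\Delta/n}$, the dimension $O(\sqrt m)$ chosen in~\cite{angell} therefore cannot be reduced.

\section{Completions with small entrywise error}

In this section we answer Question B.
When $\eps\le1/\Delta$, the upper bound follows from~\eqref{eq:known} and~\eqref{eq:linear}.
For larger $\Delta$ we correct a Gaussian sketch.
Each vertex finds a nearby point that has the right inner products with its uncorrected neighbors, and then moves \emph{halfway} to it.

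Write $M=AA^T$, where $A$ has unit rows $u_i\in\RR^n$.
The procedure has parameters $r$ and $\tau\ge0$.
\begin{enumerate}
\item \textbf{\textit{Sketch.}} Draw $L\in\RR^{r\times n}$ with independent centered Gaussian entries of variance $1/r$, and set $v_i:=Lu_i$.
\item \textbf{\textit{Project.}} Let $\bar v_i$ be the point nearest to $v_i$ in
\[
 \cK_i:=\{y\in\RR^r:\ |\ip{y}{v_j-M_{ij}v_i}|\le\tau\text{ for every neighbor }j\text{ of }i\}.
\]
\item \textbf{\textit{Average.}} Set $y_i:=\bar v_i/\ip{\bar v_i}{v_i}$ and $w_i:=(v_i+y_i)/2$, and output $X_{ij}:=\ip{w_i}{w_j}$.
\end{enumerate}
Our analysis of the projection uses the same tools as the bipartite dimension reduction of Alon and Klartag~\cite{ak}.
The first is the Khatri--\v Sid\'ak inequality~\cite{khatri,sidak}: the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
The second is Gaussian concentration: if $v$ is a centered Gaussian vector with covariance $I/r$ and $f$ is $1$-Lipschitz, then each tail of $f(v)-\EE f(v)$ at distance $t$ has probability at most $e^{-rt^2/2}$.

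\begin{lemma}\label{lem:sketch}
Let $0<\eps\le1$.
For a large enough constant $C$, the output is an entrywise $\eps$-completion with probability at least $1-1/n$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\tau=0$ and $r\ge C(\Delta+\log n)/\eps$;
\item[(ii)] $\tau=\eps/4$ and $r\ge C\bigl(\eps^{-2}\log(2+\eps\Delta)+\eps^{-1}\log n\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta:=\sqrt\eps/10$, and suppose first that
\begin{equation}\label{eq:good}
 \bigl|\|v_i\|-1\bigr|\le\delta\quad\text{and}\quad\|\bar v_i-v_i\|\le\delta\qquad\text{for all }i.
\end{equation}
Then $|\ip{\bar v_i}{v_i}-1|\le4\delta\le0.4$, and hence $\|y_i-v_i\|\le9\delta$.
Since $\ip{y_i}{v_i}=1$ and $\bar v_i\in\cK_i$, we have $|\ip{y_i}{v_j}-M_{ij}|\le2\tau$ for all $(i,j)\in\cI$.
The identity
\[
 \ip{w_i}{w_j}=\tfrac12\bigl(\ip{y_i}{v_j}+\ip{v_i}{y_j}\bigr)+\tfrac14\ip{y_i-v_i}{y_j-v_j}
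\]
now bounds the error on $\cI$ by $2\tau+81\delta^2/4\le\eps$.

It remains to prove~\eqref{eq:good}.
The condition on $\|v_i\|$ fails for some $i$ with probability at most $2ne^{-c\eps r}$.
Let $x_{ij}:=v_j-M_{ij}v_i=L(u_j-M_{ij}u_i)$.
The vector $u_j-M_{ij}u_i$ is orthogonal to $u_i$ and has norm at most $1$.
Thus, for fixed $i$, the family $(x_{ij})_j$ is independent of $v_i$.
Also, all the $x_{ij}$ have norm at most $2$, except with probability $n^2e^{-cr}$.
Fix $i$, condition on a family $(x_{ij})_j$ with these norms, and let $\mu:=\EE\dist(v_i,\cK_i)$.

In case (i), $\cK_i$ is a subspace of codimension at most $\Delta$, so $\mu\le\sqrt{\Delta/r}\le\delta/2$.
In case (ii), the Khatri--\v Sid\'ak inequality gives
\[
 \Pr[v_i\in\cK_i]\ge\bigl(1-2e^{-\tau^2r/8}\bigr)^\Delta\ge\Bigl(1-\frac1{2(2+\eps\Delta)}\Bigr)^\Delta\ge e^{-1/\eps}.
\]
By concentration, the same probability is at most $e^{-r\mu^2/2}$.
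Hence $\mu\le\sqrt{2/(\eps r)}\le\delta/2$.
In both cases, $\dist(v_i,\cK_i)>\delta$ has probability at most $e^{-r\delta^2/8}$.
Since $\eps r\ge C\log n$, a union bound completes the proof.
\end{proof}

If $1/\Delta<\eps\le1/\log n$, case (ii) gives $R_\infty=O(\eps^{-2}\log(1+\eps\Delta))$.
With~\eqref{eq:known}, this completes the upper bound in Theorem~\ref{thm:B}.

\subsection{Running time analysis}

Case (i) is an algorithm for the approximate squaring problem of~\cite{arc,angell}, in which $A$ is part of the input.
Each projection takes $O(r\Delta^2)$ arithmetic operations.
The remaining work is dominated by the products $AL^T$ and $WW^T$, where $W$ has rows $w_i$.
With ordinary matrix multiplication and $\Delta\le\sqrt n$, the total is $\tilde O(n^2\Delta/\eps)$, which is $\tilde O(nm/\eps)$ when $m=\Theta(n\Delta)$.

With fast rectangular multiplication, both products take $n^{2+o(1)}$ operations for $r\le n^{0.321}$~\cite{vxxz}.
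The algorithm then runs in $n^{2+o(1)}$ operations whenever $\Delta/\eps\le n^{0.32}$.
For bounded $\Delta$ it reaches precision $O(n^{-0.32})$ in this time, while the uncorrected sketch of the same dimension has errors of order $n^{-0.16}$.

\subsection{Lower bound}

We now prove the lower bound in Theorem~\ref{thm:B}.
As before, we may assume $n\ge20$, and we pad instances to $n$ vertices with isolated vertices.

An entrywise $\eps$-completion of an instance on $G_{k,s}$ satisfies $X_{xx}+X_{yy}-2X_{xy}\le4\eps$ on every copy edge, and $|\cI|\le20s^2k^2$.
For $N=I$, the two displayed hypotheses of Lemma~\ref{lem:trace} therefore hold with $\delta=24\eps+20\eps^2k$.
Take $k:=\min\{\lceil\Delta/100\rceil,\lceil c_0\eps^{-2}/40\rceil\}$ and $s:=\lfloor\sqrt{n/(5k)}\rfloor$, so that $\delta\le c_0$ when $\eps_0$ is small.
Then
\[
 R_\infty\ge c\min\{\sqrt{nk},\,k/\eps,\,\eps^{-2}\}\ge c\min\{d,\,\eps^{-2}\}.
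\]
This settles the case in which $\eps^2d$ is bounded by a constant.
The next lemma covers the rest.
It combines the same graphs with the counting method of Larsen and Nelson~\cite{ln} and the randomized rounding of Alon and Klartag~\cite{ak}.
The additional difficulty is that only most of the given entries survive averaging over the copies.

\begin{lemma}\label{lem:count}
There is a constant $C_*$ such that, under the hypotheses of Theorem~\ref{thm:B}, if $\eps^2d\ge C_*$ then $R_\infty\ge c\,\eps^{-2}\log(1+\eps^2d)$.
\end{lemma}

\begin{proof}
\emph{Parameters.}
Since $\eps\Delta\ge\eps^2d>1$, the hypotheses give $\eps\le1/\log n$.
Set $C_1:=384C_0$ and $\gamma:=24C_1\eps$.
For a small constant $c_1$, set
\[
 k:=\lceil\Delta/100\rceil,\qquad
 s:=\bigl\lfloor\min\{c_1/\eps,\sqrt{n/(5k)}\}\bigr\rfloor,\qquad
 p:=\frac1{36\gamma^2sk}.
\]
We have $s\ge2$ once $\eps_0\le c_1/2$.
The number of cross edges is $q:=\binom s2k^2\ge s^2k^2/4$.
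Since $s\le c_1/\eps$, we can fix $c_1$ so that
\begin{equation}\label{eq:pq}
 pq\ge\frac{sk}{144\gamma^2}\ge\frac{32s^2k}{\eps}.
\end{equation}
Now $sk\ge cd$, so $1/p\ge c\eps^2d$.
We fix $C_*$ so that $p\le1/128$ and $\log(1/p)\ge\frac12\log(1+\eps^2d)$.
Let $r:=R_\infty(n,\Delta,\eps)$, and define $h>0$ by $h^2:=\gamma^2/(576\log(1/p))$.
It suffices to show $h^2r\ge c$, so we may assume $h^2r\le1$.

\emph{A random instance.}
Let $B$ be a random symmetric matrix indexed by the labels, with zero diagonal blocks.
Its other $q$ entries above the diagonal are independent, equal to $1$ or $-1$ with probability $p/2$ each, and zero otherwise.
We identify these entries with the cross edges.
For a set $U$ of ports, let $E_U$ be the set of cross edges with both ends in $U$.
Call $B$ \emph{good} if $\gamma\|B\|\le1$ and $B$ has at least $pq/4$ nonzero entries on $E_U$ for every $U$ with $|E_U|\ge q/2$.

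We use the following bound of Bandeira and van Handel~\cite[Corollary 3.12]{bvh}.
If an $\ell\times\ell$ symmetric matrix has independent, symmetrically distributed entries bounded by $1$, and the variances in each row sum to at most $\sigma^2$, then its norm exceeds $3\sigma+t$ with probability at most $\ell e^{-ct^2}$.
Hence, for small $\eps_0$, with probability at least $1/2$,
\[
 \gamma\|B\|\le3\gamma\sqrt{psk}+C\gamma\sqrt{\log n}\le\tfrac12+C\sqrt\eps\le1.
\]
By the Chernoff bound and~\eqref{eq:pq}, the second condition fails with probability at most $2^{s^2k}e^{-pq/16}\le1/4$.
So $B$ is good with probability at least $1/4$.

\emph{Averaging the copies.}
Fix a good $B$.
The correlation matrix $N=I+\gamma B$ defines an instance on $G_{k,s}$.
It has an entrywise $\eps$-completion, which is the Gram matrix of vectors $w_x\in\RR^r$.
Let $f_i$ be the mean of the $w_x$ with label $i$, and let $z_x:=w_x-f_{\mathrm{label}(x)}$.
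Then $\|f_i\|\le2$, and Fact~\ref{fact:exp} gives $\sum_x\|z_x\|^2\le24C_0\eps s^2k$.
Let $U$ be the set of ports with $\|z_x\|^2\le C_1\eps$.
At most $s^2k/16$ ports lie outside $U$, and each meets at most $k$ cross edges.
Thus $|E_U|\ge3q/4$.

Fix $x\in U$, and suppose that $\ell$ of its neighbors $y$ along cross edges satisfy $|\ip{z_x}{w_y}|>2C_1\eps$.
These neighbors are pairwise joined by block edges, so any signed sum of their vectors has squared norm at most $\ell+\eps\ell^2$.
Choosing the signs to agree with $\ip{z_x}{w_y}$ and applying Cauchy--Schwarz gives
\[
 (2C_1\eps\ell)^2\le C_1\eps(\ell+\eps\ell^2),
\]
so $\ell\le1/\eps$.
Discard these cross edges for every $x\in U$.
By~\eqref{eq:pq}, at most $s^2k/\eps\le pq/32$ edges are discarded.
If $xy\in E_U$ remains and has labels $i,j$, then expanding $\ip{w_x-z_x}{w_y-z_y}$ gives
\begin{equation}\label{eq:recover}
 |\ip{f_i}{f_j}-\gamma B_{ij}|\le\eps+4C_1\eps+C_1\eps\le\gamma/4.
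\end{equation}

\emph{Rounding.}
Round each coordinate of each $f_i$ to one of the two adjacent multiples of $h$, independently and without bias.
The resulting vectors satisfy $\|\tilde f_i\|\le2+h\sqrt r\le3$.
For $i\ne j$,
\[
 \ip{\tilde f_i}{\tilde f_j}-\ip{f_i}{f_j}=\ip{\tilde f_i-f_i}{f_j}+\ip{\tilde f_i}{\tilde f_j-f_j}.
\]
By Hoeffding's inequality, each term has absolute value at least $\gamma/8$ with probability at most $2\exp(-\gamma^2/(288h^2))=2p^2$.
For the second term we condition on $\tilde f_i$.
We can therefore fix a rounding in which the inner products change by less than $\gamma/4$ on all but $4p^2q\le pq/32$ cross edges.
Let $T_{ij}$ be the integer nearest to $\ip{\tilde f_i}{\tilde f_j}/\gamma$, with ties rounded up.
By~\eqref{eq:recover}, $T$ differs from $B$ on at most $pq/16$ edges of $E_U$.

\emph{Counting.}
We have assigned a pair $(U,T)$ to each good $B$.
The cubes of side $h$ centered at the possible values of $\tilde f_i$ have disjoint interiors and lie in a ball of radius $3.5$.
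The unit ball has volume at most $(2\pi e/r)^{r/2}$, so there are at most $(15/(h\sqrt r))^r$ such values.
The number of pairs $(U,T)$ is thus at most $2^{s^2k}(15/(h\sqrt r))^{rsk}$.

Fix a pair that occurs, and let $\nu$ be the number of nonzero entries of $T$ on $E_U$.
Then $\nu\ge pq/4-pq/16=3pq/16$.
Every $B$ assigned to this pair is nonzero in at least $\nu-pq/16\ge2\nu/3$ of these $\nu$ positions.
A random $B$ has this property with probability at most $2^\nu p^{2\nu/3}\le p^{\nu/3}\le p^{pq/16}$.
Therefore
\[
 \frac14\le2^{s^2k}\Bigl(\frac{15}{h\sqrt r}\Bigr)^{rsk}p^{pq/16}.
\]
Taking logarithms and using both inequalities in~\eqref{eq:pq}, we obtain
\[
 rsk\log\frac{15}{h\sqrt r}\ge\frac{pq}{32}\log\frac1p\ge\frac{c\,sk}{h^2}.
\]
So $\theta:=h^2r\in(0,1]$ satisfies $\theta\log(15/\sqrt\theta)\ge c$.
The left side tends to $0$ with $\theta$, so $\theta$ is bounded below by an absolute constant.
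\end{proof}

This completes the proof of Theorem~\ref{thm:B}.
Finally, we note that the maximum degree in that theorem cannot be replaced by the average degree.
Take orthonormal vectors $u_1,\dots,u_\ell$.
For each $i<j$, add the two vectors $(u_i\pm u_j)/\sqrt2$ and join each of them to $i$ and $j$.
The graph has $n=\ell^2$ vertices and fewer than $2n$ edges.
In an entrywise $\eps$-completion, Cauchy--Schwarz gives $\|w_i\pm w_j\|^2\ge(\sqrt2-2\eps)^2/(1+\eps)$ for both signs, so $|\ip{w_i}{w_j}|=O(\eps)$.
Applying $r\ge\tr(S)^2/\tr(S^2)$ to the Gram matrix $S$ of $w_1,\dots,w_\ell$ gives $r=\Omega(\min\{\sqrt n,\eps^{-2}\})$.

\end{document}
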